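\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[ruled,lined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\qedsymbol}{QED.}

\begin{document}

\title{Energy-Minimal Scheduling:\\ Two Separations from Makespan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-divisible jobs on $m$ machines, each with its own speed, working power and idle power, the idle power being at most the working power. When jobs arrive online, the optimal competitive ratio for total energy is $(1+o(1))\ln\ln m/\ln\ln\ln m$, for deterministic and randomized algorithms alike. For makespan the ratio is constant. When the input is $n$ identical jobs, with $n$ in binary, minimizing energy is NP-hard, although minimizing makespan is polynomial. Under the Strong Exponential Time Hypothesis, linear dependence on $n$ is then essentially optimal for exact algorithms, as is linear dependence on $1/\varepsilon$ for approximation schemes.
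\end{abstract}

\section{Introduction}

A machine draws power whether or not it has work to do. A schedule that saves energy must therefore favor efficient machines, and must also finish early so that the other machines do not idle for long. Agrawal and Rao~\cite{AR} give a general model of this conflict and divide it into four classes, according to whether the speeds are identical and whether the jobs are divisible. For divisible jobs, the best working set and the share of each machine in it do not depend on the amount of work. For non-divisible jobs they choose a working set and run a makespan algorithm on it.

They also describe energy as a strictly harder objective than makespan. Their classification does not display a difference, since the two objectives are polynomial in the same two classes and NP-hard in the other two. This leaves open whether energy can be handled about as well as makespan.

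We show that it cannot in the fourth class, that of different speeds and non-divisible jobs. The divisible solution needs no knowledge of future jobs, and the number of operations needed to find it does not grow with the amount of work. We determine how much of each property is lost.

\begin{enumerate}
\item \emph{Online jobs}:\\
The machines are known, and each job must be assigned before the next is seen. Let
\[
\ell(m)=\frac{\ln\ln m}{\ln\ln\ln m}.
\]
There are systems of $m$ machines on which every online algorithm, even a randomized one, has competitive ratio at least $(1-o(1))\ell(m)$ (Theorem~\ref{thm:lower}). A deterministic algorithm achieves $(1+o(1))\ell(m)$ on every system (Theorem~\ref{thm:upper}). The optimal ratio is thus determined together with its leading constant.

\item \emph{Identical jobs}:\\
The input lists the machines and gives the number $n$ of unit jobs in binary. Minimizing energy is NP-hard, even if only one machine has working power different from its idle power (Theorem~\ref{thm:hard}). With no such machine, the problem is makespan minimization and is polynomial. Up to factors polynomial in the input length, an optimal schedule can be found in time $n$ and a $(1+\varepsilon)$-approximation in time $1/\varepsilon$ (Proposition~\ref{prop:alg}). Under the Strong Exponential Time Hypothesis, neither exponent can be lowered.
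\end{enumerate}

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:model} fixes the model. The lower bounds are in Section~\ref{sec:lb} and the matching algorithms in Section~\ref{sec:alg}. Section~\ref{sec:pue} applies the second lower bound to another measure of efficiency considered in~\cite{AR}.

\section{Related Work}
\label{sec:rw}

Energy in this model is a weighted sum of the makespan and a linear assignment cost. Shmoys and Tardos give an offline $2$-approximation for such sums, even on unrelated machines~\cite{ST}. Leung \emph{et al.} study the offline complexity of several objectives of this kind~\cite{LLP}. Agrawal and Rao state a ratio of $1+\sqrt3/3$ for their algorithm with different speeds~\cite{AR}. That guarantee does not hold in general (Remark~\ref{rem:lpt}), and we do not use it.

For online makespan with different speeds, Aspnes \emph{et al.} obtain a constant ratio~\cite{AAFPW}, which Chen and Xiao have recently lowered to $4.858$~\cite{CX}. Im \emph{et al.} obtain a constant ratio for every $\ell_q$ norm of the loads~\cite{IKPS}. For general monotone symmetric norms, Chen, Im and Sirri prove an upper bound of $O(\sqrt{\log m})$ and a super-constant lower bound~\cite{CIS}. Neither result covers energy, which is not symmetric in the machines. Azar and Panigrahi study online scheduling with startup costs on unrelated machines, where makespan alone already forces a logarithmic ratio~\cite{AP}.

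For online energy, a ratio of $O(\log m)$ follows by treating the assignment cost as one more load coordinate and using an exponential potential; see the load-choice model in~\cite{CIS}. We know of no better upper bound, and of no lower bound beyond the constants inherited from makespan. We borrow two known devices. One is to keep a growing estimate of the optimum~\cite{AAFPW}. The other is to confine a batch of jobs by making slower machines too slow and faster machines too few, as is done for example in~\cite{CIS}.

When job multiplicities are written in binary, Kouteck\'y and Zink show that makespan with different speeds is NP-hard for six job sizes~\cite{KZ}. It is fixed-parameter tractable in the largest job size~\cite{R}. Theorem~\ref{thm:hard} excludes such a result for energy unless $\mathrm{P}=\mathrm{NP}$.

The closest precursor of that theorem is the proof by Eisenbrand and Rothvo\ss{} that optimization over a mixing set is NP-hard~\cite{ER}. It too hides a hard problem in a sum of rounded linear functions of one variable. The encoding of truth assignments by residues goes back to Stockmeyer and Meyer~\cite{SM}. Our reduction realizes such constraints with a single exceptional machine, and uses few enough jobs to give tight exponents.

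\section{System Model}
\label{sec:model}

We use the model of~\cite{AR}. Machine $i\in\{1,\dots,m\}$ has speed $v_i>0$, working power $\mu_i$ and idle power $\gamma_i$. If it receives jobs of total size $w_i$, it works for time $w_i/v_i$ and idles until the makespan $T=\max_i w_i/v_i$. With the notation of Table~\ref{tab}, the energy is
\begin{equation}
E=\sum_{i}\Big[\mu_i\frac{w_i}{v_i}+\gamma_i\Big(T-\frac{w_i}{v_i}\Big)\Big]=\Gamma T+\sum_i a_iw_i .
\end{equation}
We call $\sum_i a_iw_i$ the \emph{marginal energy}. Auxiliary symbols not listed in the table are local to each subsection.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$v_i,\ \mu_i,\ \gamma_i$ & Speed, working power and idle power of machine $i$\\
$a_i$ & Marginal energy per unit of work, $(\mu_i-\gamma_i)/v_i$\\
$\Gamma$ & Total idle power, $\sum_i\gamma_i$\\
$w_i,\ W$ & Work given to machine $i$, and total work\\
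$T,\ E$ & Makespan and energy of a schedule\\
$\OPT$ & Least energy of any schedule of the given jobs\\
$|I|$ & Length of the input in bits\\
\bottomrule
\end{tabular}
\caption{Notation}
\label{tab}
\end{table}

Our assumptions are these.
\begin{enumerate}
\item Jobs are independent and, unless stated otherwise, non-divisible.
\item We have $0\le\gamma_i\le\mu_i$ and $\Gamma>0$. (If $\Gamma=0$, it is optimal to use only a machine of least $a_i$.) In statements about running time, all data are rational.
\item An online algorithm knows the machines. It sees the jobs one at a time, with their sizes, and its assignments are final. It is $\rho$-competitive if its expected energy is at most $\rho\cdot\OPT$ on every fixed sequence.
\end{enumerate}

The Strong Exponential Time Hypothesis (SETH) says that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$. The Exponential Time Hypothesis (ETH) implies that $3$-SAT with $N$ variables and $M$ clauses cannot be solved in time $2^{o(N+M)}$~\cite{IPZ}. The online results use neither hypothesis.

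\section{Lower Bounds}
\label{sec:lb}

We first note that a makespan algorithm does not suffice, however well its working set is chosen.

\begin{remark}
\label{rem:lpt}
\normalfont
Take $k^2$ machines with $v_i=1$ and $a_i=0$, and one machine with $v_i=k^2+k+1$ and $a_i=1$. Let $\Gamma=k$. There are $k^2$ unit jobs and one job of size $k$. Giving the large job to the fast machine and one unit job to each other machine uses energy $2k$.

Now fix any working set, and assign each job, largest first, to the machine of that set on which it finishes earliest. If the set contains the fast machine, that machine receives every job and $E\ge k^2+k$. Otherwise $T\ge k$ and $E\ge k^2$. The ratio is at least $\sqrt{m-1}/2$.
\end{remark}

The next two subsections concern arbitrary algorithms.

\subsection{Systems with Online Jobs}

The construction offers a group of machines with no marginal energy, followed by batches of jobs that are more and more expensive to run elsewhere. An offline schedule saves the group for the last batch. An online algorithm must either put many batches on the group or pay for one of them, and the batches stop as soon as it pays. One such payment may be small, so we repeat the process on new machines until the payments add up.

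\begin{theorem}
\label{thm:lower}
For every $\varepsilon>0$ and all sufficiently large $m$, there is a system of $m$ machines on which every randomized online algorithm has competitive ratio at least $(1-\varepsilon)\ell(m)$.
\end{theorem}

\begin{proof}
Fix an integer $d\ge2$ and put
\[
k=\lfloor(1-1/d)\ell(m)\rfloor,\qquad b=d^2k,\qquad G=b^k,\qquad Z=2kG .
\]

\textbf{Machines.} There are $G$ stages. Stage $g$ has volume $V_g=b^{Z-gk}$ and owns the indices $e=(g-1)k+j$ for $1\le j\le k$. It has the following groups, each of total speed $V_g$:
\begin{itemize}
\item for each of its indices $e$, a group $\mathcal A_e$ of $V_g/b^e$ machines with $v_i=b^e$ and $a_i=b^{e-Z}$;
\item a group $\mathcal F_g$ of $V_g/b^{gk}$ machines with $v_i=b^{gk}$ and $a_i=0$.
\end{itemize}
The group sizes are integers because $e\le gk\le Z/2$. Their sum is at most $(k+1)Gb^Z\le b^{2Z}$. For fixed $d$,
\[
\ln\ln b^{2Z}=(1+o(1))k\ln k\le(1-1/d+o(1))\ln\ln m ,
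\]
so the sum is at most $m$ when $m$ is large. Add machines with $v_i=1$ and $a_i=0$ until there are exactly $m$. Set $\gamma_i=1/m$ and $\mu_i=\gamma_i+a_iv_i$, so that $\Gamma=1$.

\textbf{Jobs.} Batch $e=(g-1)k+j$ consists of $V_g/b^e$ jobs of size $b^e$. It can be run in time $1$ on $\mathcal F_g$. It can also be run in time $1$ on $\mathcal A_e$, with marginal energy $V_gb^{e-Z}=b^{j-k}$. Call a job of batch $e$ \emph{paid} if the algorithm assigns it to a group $\mathcal A_{e'}$ with $e'\ge e$.

Start with stage $1$, and within each stage release the batches in order. If the expected paid work of the $j$th batch of stage $g$ is at least $V_g/d$, we \emph{close} the stage, set $j_g=j$, and go on to the next stage. Let $z$ be the sum of $b^{j_g-k}$ over the closed stages. The sequence ends as soon as $z\ge dk$, or when a stage releases all $k$ batches without closing.

Each closed stage adds at least $b^{1-k}$ to $z$, and $Gb^{1-k}=b\ge dk$, so $G$ stages suffice. The sequence is defined by expectations only. It therefore does not depend on the outcomes of the algorithm's random choices.

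\textbf{Offline energy.} In each stage, run the last released batch on $\mathcal F_g$ and every earlier batch $e$ on $\mathcal A_e$. The makespan is $1$. A stage that releases $j$ batches has marginal energy less than $b^{j-k}/(b-1)$. Before the last stage we have $z<dk$, and in the last stage $b^{j-k}\le1$. Hence
\begin{equation}
\OPT\le1+\frac{dk+1}{b-1}\le1+\frac2d .
\end{equation}

\textbf{Online energy.} There are two ways for the sequence to end.

Case 1: $z\ge dk$. Paid work of batch $e$ costs at least $b^{e-Z}$ per unit. The closing batches thus have expected marginal energy at least $z/d\ge k$.

Case 2: stage $g$ does not close. Let $X\le kV_g$ be the unpaid work of this stage. Then $\mathbb E[X]\ge(1-1/d)kV_g$. An unpaid job of batch $e$ lies either on a machine of speed at most $b^{e-1}$ or in $\mathcal F_g\cup\dots\cup\mathcal F_G$. If some job is of the first kind, then $T\ge b\ge X/V_g$. Otherwise all of $X$ lies on machines of total speed at most $V_g/(1-b^{-k})$. In both events $T\ge(1-1/d)X/V_g$, and so $\mathbb E[T]\ge(1-1/d)^2k$.

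The ratio is therefore at least $(1-1/d)^2k/(1+2/d)$. This exceeds $(1-\varepsilon)\ell(m)$ when $d$, and then $m$, are large enough.
\end{proof}

Multiplying all job sizes by a constant multiplies all energies by that constant. An additive term in the definition of competitiveness would thus not affect the theorem.

\subsection{Systems with Identical Jobs}

Now let there be $n$ unit jobs, with $n$ in binary. The least makespan is easy to find: give machine $i$ its first $\lfloor nv_i/\sum_jv_j\rfloor$ jobs, and place the fewer than $m$ remaining jobs by earliest completion. Energy is different, because a later deadline may leave the machines less idle time. We show that the choice of deadline can encode arbitrary conditions on residues.

A \emph{residue system} is a list of $P\ge1$ constraints
\begin{equation}
\label{eq:res}
(t+\sigma_j)\bmod q_j<f_j\qquad(1\le j\le P)
\end{equation}
on an integer $t$, with integer data $0\le\sigma_j<q_j$ and $1\le f_j<q_j$. Let $q=\max_jq_j$, let $Q$ be a positive common multiple of the $q_j$, and let $\Phi=\sum_jf_j/q_j$. Note that $\Phi<P$.

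\begin{lemma}
\label{lem:res}
Given a residue system and an integer $1\le s\le8qP$, put $z=s/(8qP)$. In time polynomial in $s$, $P$ and $\log Q$, one can construct $s+2P+1$ machines and a number $n\le81q^2P^2Q$ of unit jobs such that
\[
\OPT\le n+z(\Phi+\tfrac14)\ \text{ if \eqref{eq:res} is solvable},\qquad
\OPT\ge n+z(\Phi+\tfrac34)\ \text{ otherwise}.
\]
Every machine has $\mu_i=v_i$. If $s=8qP$, all machines but one have $\gamma_i=\mu_i$.
\end{lemma}

\begin{proof}
Put $H=8qPQ$ and $n=(s+P)(H+Q)$. Each machine has $\mu_i=v_i$ and $\gamma_i=z_iv_i$, as follows.
\begin{itemize}
\item There are $s$ \emph{clock} machines, with speed $1$ and $z_i=1$.
\item For each constraint $j$ there is a \emph{pair} of machines, with $z_i=z$ and speeds
\[
\alpha_j=\frac1{q_j}+\frac{\sigma_j+\frac12}{q_jH},\qquad
\beta_j=1-\frac1{q_j}+\frac{f_j-\sigma_j-\frac12}{q_jH}.
\]
These are positive, and $\alpha_j+\beta_j=1+f_j/(q_jH)$.
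\item There is one \emph{spare} machine, with speed $(s+P)Q/H$ and $z_i=0$.
\end{itemize}
A schedule of makespan $T$ has $w_i\le\lfloor v_iT\rfloor$ for all $i$. Its energy is $n+J$, where
\[
J=\sum_iz_i(v_iT-w_i)
\]
is the idle energy, a sum of non-negative terms.

We first compute the capacity of a pair. Let $T=t+\varphi$, where $t$ is an integer, $0\le\varphi<1/(4q)$ and $|T-H|\le2Q$. Then
\begin{align*}
\alpha_jT&=\frac{t+\sigma_j+(\frac12+\varphi+\xi)}{q_j},\\
\beta_jT&=t+\frac{f_j-1-(t+\sigma_j)+(\frac12+(q_j-1)\varphi+\xi')}{q_j},
\end{align*}
where $|\xi|,|\xi'|\le q|T-H|/H\le\frac14$. The two parenthesized terms that begin with $\frac12$ lie in $[0,1)$, so they do not affect the integer parts. Writing $u=(t+\sigma_j)\bmod q_j$, we obtain
\begin{equation}
\label{eq:pair}
\lfloor\alpha_jT\rfloor+\lfloor\beta_jT\rfloor
=t+\Big\lfloor\frac{f_j-1-u}{q_j}\Big\rfloor
=\begin{cases}t&\text{if $t$ satisfies constraint $j$},\\ t-1&\text{otherwise.}\end{cases}
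\end{equation}

Suppose that the system is solvable, and choose a solution $t\in[H,H+Q)$. Give $\lfloor v_it\rfloor$ jobs to each clock and pair machine. By \eqref{eq:pair} this places $(s+P)t\le n$ jobs. At most $(s+P)Q$ remain, and the spare machine finishes them by time $H$. The makespan is $t$, and
\[
J=z\Phi t/H\le z(\Phi+PQ/H)\le z(\Phi+\tfrac14).
\]

Suppose now that the system is not solvable, and consider any schedule. The total speed is $(n+\Phi)/H$. Since $H\Phi<n$, we have $T\ge Hn/(n+\Phi)>H-1$. Write $T=t+\varphi$ with $t=\lfloor T\rfloor$.

Case 1: $T\ge H+Q+1$. The clock and pair machines have total speed at least $s+P$, and each has $z_i\ge z$. So $J\ge z((s+P)T-n)\ge z(s+P)\ge z(\Phi+1)$.

Case 2: $\varphi\ge1/(4q)$. The clocks alone give $J\ge s/(4q)=2zP\ge z(\Phi+1)$.

Case 3: neither of these holds. Then \eqref{eq:pair} applies, and $t$ violates some constraint. The pairs alone give $J\ge z(\Phi T/H+1)\ge z(\Phi-P/H+1)\ge z(\Phi+\frac34)$.
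\end{proof}

The number of jobs in the lemma is linear in the period $Q$. This is what makes the next bounds tight.

\begin{theorem}
\label{thm:hard}
Consider energy-minimal scheduling of $n$ unit jobs, with $n$ in binary, on $m$ machines with different speeds.
\begin{enumerate}
\item[(a)] The problem is NP-hard.
\item[(b)] Under SETH, for no $\eta>0$ is there an exact algorithm with running time $n^{1-\eta}|I|^{O(1)}$, or a $(1+\varepsilon)$-approximation scheme with running time $(1/\varepsilon)^{1-\eta}|I|^{O(1)}$.
\item[(c)] Under ETH, there is no exact algorithm with running time $2^{o(m)}|I|^{O(1)}$.
\end{enumerate}
All parts hold for systems with $\mu_i=v_i$ for every $i$. Parts (a) and (b) hold even if, in addition, $\gamma_i=\mu_i$ for all machines but one.
\end{theorem}

\begin{proof}
Fix $k\ge3$. Take a $k$-CNF formula on $N$ variables, with $N$ large and without repeated, empty or tautological clauses. Let $B=\lceil2\log_2N\rceil$, and split the variables into $\lceil N/B\rceil$ blocks of size at most $B$. Give each block its own prime between $2^B$ and $2^{B+1}\le4N^2$. The prime number theorem guarantees enough primes, and they can be found in polynomial time.

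An integer $t$ assigns values to a block through the low-order bits of its residue modulo the prime of that block. By the Chinese remainder theorem, every truth assignment arises from some $t$. Whether a clause is satisfied depends only on $t$ modulo the product $q'$ of at most $k$ primes. For each clause and each falsifying residue $\rho\in[0,q')$, add the constraint
\[
(t+q'-1-\rho)\bmod q'<q'-1 ,
\]
which says that $t\not\equiv\rho\pmod{q'}$. The resulting system is solvable exactly when the formula is satisfiable. It has $P,q\le N^{O(k)}$. The product of all the primes is $Q\le2^{(B+1)\lceil N/B\rceil}=2^{N+o(N)}$.

Apply Lemma~\ref{lem:res} with $s=8qP$, so that $z=1$. This takes polynomial time and gives
\[
|I|\le N^{O(k)},\qquad n\le2^{N+o(N)} .
\]
The case $k=3$ proves (a). Since $n+\Phi+\frac14\le2n$, a $(1+\varepsilon)$-approximation with $\varepsilon=1/(8n)$ also separates the two cases of the lemma. Either algorithm in (b), where we may assume $\eta<1$, would thus solve $k$-SAT in time $2^{(1-\eta)N+o(N)}$ for every $k$. This contradicts SETH.

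For (c), take a $3$-CNF formula with $N$ variables and $M$ clauses, and give the variables the first $N$ odd primes. One constraint per variable requires the residue of $t$ modulo its prime to be less than $2$. One constraint per clause excludes the residue, modulo the product of its primes, that encodes its falsifying assignment. Here $P=N+M$ and $\log Q=O(N\log N)$. Lemma~\ref{lem:res} with $s=1$ gives, in polynomial time, an instance with $m=2(N+M)+2$ machines.
\end{proof}

\section{Algorithms and Complexity}
\label{sec:alg}

We now give algorithms that match Theorem~\ref{thm:lower} and Theorem~\ref{thm:hard}(b).

\subsection{Systems with Online Jobs}

The lower bound suggests that a cheap machine should hold back capacity for larger jobs. Our algorithm fixes such reservations before any job arrives, and sends each job to the cheapest machine that accepts it. The main task is to make about $\ell(m)$ reservations per machine suffice.

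Scale the powers so that $\Gamma=1$. Index the machines so that $v_1\ge\dots\ge v_m$, and put $v_{m+1}=0$. Fix integers $d\ge20$ and $K\ge2$, and let
\[
\delta=1/d,\qquad Y=8d^2,\qquad L=\lceil\log_2m\rceil+2 .
\]
Constants hidden in $O_d(\cdot)$ depend only on $d$. For a set $A$ of machines and $0\le r\le m$, write
\[
A(r)=\sum_{i\in A,\ i\le r}v_i .
\]
For each \emph{level} $h=0,1,2,\dots$, define a price and the set of machines available at that price:
\[
\pi_h=\frac{K^h}{\sum_iv_i},\qquad M_h=\{i:a_i\le\pi_h\}.
\]
Call a pair $(h,r)$ \emph{critical} if $\pi_hM_h(r)\ge1/L$ and, in case $h>0$, also $\pi_{h-1}M_{h-1}(r)\le d$.

A \emph{reservation} $(k,y)$ has a threshold $k\in\{0,\dots,m\}$ and a weight $y\in[1,Y]$. Informally, it sets aside $y$ times the optimal energy, as working time, for jobs that are too large for machine $k+1$.

\begin{lemma}
\label{lem:reserve}
The machines can be given reservations with the following properties.
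\begin{enumerate}
\item[(a)] The weights on each machine sum to at most $(1+12\delta)\log_KL+O_d(1)$.
\item[(b)] For every critical pair $(h,r)$ there are an index $k$ with $r\le k\le m$, a set $S\subseteq M_h\cap\{1,\dots,r\}$, and a reservation $(k_i,y_i)$ on each $i\in S$ with $r\le k_i\le k$, such that
\begin{equation}
\label{eq:cover}
(1-2\delta)\sum_{i\in S}y_iv_i\ge M_h(k)+\delta M_h(r).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar h$ be the largest multiple of $d^3$ not exceeding $h$. Let $A_h=M_h\setminus M_{\bar h}$ be the set of machines that are \emph{new} at level $h$. A machine is new at no more than $d^3$ levels, so we can afford to give it heavy reservations for those levels.

Let $I_i$ be the set of levels $h$ such that $i\in M_h$, $\pi_hM_h(i)\ge\delta/L$ and, in case $h>0$, $\pi_{h-1}M_{h-1}(i)\le d$. The quantity $\pi_hM_h(i)$ grows by a factor of at least $K$ per level. Hence $I_i$ is an interval, and
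\[
|I_i|\le\log_K(d^2L)+2 .
\]
Write $\kappa(A,x)=\max\{k\in\{0,\dots,m\}:A(k)\le x\}$. Machine $i$ receives three kinds of reservations:
\begin{enumerate}
\item[(R1)] $\big(\kappa(M_h,\,jM_h(i)),\ Y\big)$, for each $h$ with $i\in A_h$ and each $j=1,\dots,2d^2$;
\item[(R2)] $\big(\kappa(A_h,\,\delta M_{\bar h}(i)),\ 1+10\delta\big)$, for each $h\in I_i$;
\item[(R3)] $\big(\kappa(M_g,\,j\delta M_g(i)),\ 1+10\delta\big)$, for each distinct $g\in\{\bar h:h\in I_i\}$ and each $j=1,\dots,d^2$.
\end{enumerate}
The first kind has total weight $O_d(1)$. The other two kinds number at most
\[
|I_i|+d^2(|I_i|/d^3+2)=(1+\delta)|I_i|+2d^2 .
\]
Since $(1+\delta)(1+10\delta)\le1+12\delta$, part (a) follows.

For (b), put $R=M_h(r)>0$. We use the fact that, for any set $A$ and any $x>0$, the machines $i\in A$ with $A(i)<x$ have total speed less than $x$. In both cases below we take $k=\max_{i\in S}k_i$.

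Case 1: $A_h(r)\ge\delta^2R$. Let
\[
S=\{i\in A_h:\ i\le r,\ M_h(i)\ge\delta^2R/2\}.
\]
Its total speed is at least $\delta^2R/2$. For $i\in S$, take the least $j$ with $jM_h(i)\ge R$. Then $j\le2d^2$ and $jM_h(i)\le2R$. The corresponding reservation (R1) has $k_i\ge r$ and $M_h(k_i)\le2R$. The left side of \eqref{eq:cover} is at least $4(1-2\delta)R$, and the right side is at most $(2+\delta)R$.

Case 2: $A_h(r)<\delta^2R$. Let
\[
S=\{i\in M_{\bar h}:\ i\le r,\ M_{\bar h}(i)\ge\delta R\}.
\]
Its total speed is at least $(1-\delta^2-\delta)R\ge(1-2\delta)R$. Let $i\in S$. Since $(h,r)$ is critical, $M_h(i)\ge\delta R$ and $i\le r$, we have $h\in I_i$.

Let $k'$ be the threshold of the reservation (R2) for $h$. From $A_h(r)<\delta^2R\le\delta M_{\bar h}(i)\le\delta R$ we get $k'\ge r$ and $A_h(k')\le\delta R$. Next take the least $j$ with $j\delta M_{\bar h}(i)\ge R$, which is at most $d^2$. The threshold $k''$ of the corresponding reservation (R3) satisfies $k''\ge r$ and $M_{\bar h}(k'')\le(1+\delta)R$.

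Of these two reservations, choose the one with the smaller threshold $k_i$. Then $k_i\ge r$ and
\[
M_h(k_i)\le A_h(k')+M_{\bar h}(k'')\le(1+2\delta)R .
\]
So the right side of \eqref{eq:cover} is at most $(1+3\delta)R$. The left side is at least $(1-2\delta)^2(1+10\delta)R\ge(1+6\delta-40\delta^2)R$, which is enough because $\delta\le1/20$.
\end{proof}

The algorithm rounds each job size up to an integer power of $1+\delta$. From now on all sizes are rounded, and $\OPT'\le(1+\delta)\OPT$ is the optimum for the whole rounded sequence. The algorithm keeps an estimate $\theta$ of $\OPT'$. A \emph{phase} is a period during which $\theta$ is constant. Machine $i$ keeps its jobs in two kinds of bins.
\begin{itemize}
\item Each reservation $(k,y)$ is a bin of capacity $y\theta v_i$. It keeps its contents when $\theta$ grows.
\item In each phase there is a new, empty \emph{size bin} of capacity $Y\theta v_i$ for each rounded size $p$ with $\delta\theta v_i<p\le d\theta v_i$. It takes only jobs of size $p$, and only during that phase.
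\end{itemize}
A bin is \emph{open} while its contents are less than its capacity, so its last job may overfill it. The \emph{reach} $r(p)$ of a job of size $p$ is the number of machines with $p\le d\theta v_i$. Machine $i$ \emph{accepts} the job if $i\le r(p)$ and one of the following holds:
\begin{itemize}
\item $p>\delta\theta v_i$, and its current size bin for $p$ is open;
\item $p\le\delta\theta v_i$, and it has an open reservation with threshold at least $r(p)$.
\end{itemize}

\begin{algorithm}[ht]
\footnotesize
\LinesNumbered
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The machines, the integers $d$ and $K$, and the rounded jobs, one at a time}
\Output{A machine for each job}
\BlankLine
compute the reservations of Lemma~\ref{lem:reserve}\;
$\theta\leftarrow(\text{size of the first job})/v_1$\;
\ForEach{job}{
\While{the job is unassigned}{
let $i$ be an accepting machine of least $a_i$\;
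\eIf{$i$ exists and using it keeps the marginal energy of this phase at most $3dK\theta$}
{assign the job to $i$, in a bin through which $i$ accepts it\;}
{$\theta\leftarrow(1+\delta)\theta$, and start a new phase\;}
}}
\caption{Online scheduling with reservations}
\label{alg}
\end{algorithm}

\begin{lemma}
\label{lem:phase}
Algorithm~\ref{alg} never increases $\theta$ once $\theta\ge\OPT'$.
\end{lemma}

\begin{proof}
Fix a phase with $\theta\ge\OPT'$ and an optimal schedule of the whole sequence. Its makespan and its marginal energy are both at most $\theta$. Let $X_h$ be the work that it places outside $M_h$. The prices below any given $a_i$ sum to at most $2a_i$, so
\begin{equation}
\label{eq:X}
\pi_hX_h\le\theta\quad\text{for each }h,\qquad\sum_{h\ge0}\pi_hX_h\le2\theta .
\end{equation}
Let $W(k)$ be the total size of the jobs in the sequence that are larger than $\theta v_{k+1}$. The optimal schedule runs these on machines $1,\dots,k$. Thus, for all $h$ and $k$,
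\begin{equation}
\label{eq:W}
W(k)\le\theta M_h(k)+X_h .
\end{equation}
Consider all jobs examined in the phase, including any job that would end it. Say that such a job \emph{passes} level $h$ if no machine of $M_h$ accepts it.

\textbf{Step 1: passing a critical level.} Suppose that a job of size $p$ and reach $r$ passes level $h$, and that $(h,r)$ is critical. Take $k$, $S$ and $(k_i,y_i)$ from Lemma~\ref{lem:reserve}(b). We claim that each $i\in S$ holds at least $(1-2\delta)y_i\theta v_i$ work in jobs larger than $\theta v_{k+1}$.

If $p>\delta\theta v_i$, the size bin for $p$ is not open. It holds at least $Y\theta v_i$ work, in jobs of size $p>d\theta v_{r+1}\ge\theta v_{k+1}$.

If $p\le\delta\theta v_i$, the reservation $(k_i,y_i)$ is not open, because $k_i\ge r$. Phases with estimate below $\delta\theta$ contributed in total at most $(y_i+\delta)\delta\theta v_i\le2\delta y_i\theta v_i$ to it. Every other job in it entered under an estimate $\theta'\ge\delta\theta$, and had reach at most $k_i\le k$ at that time. Its size therefore exceeds $d\theta'v_{k+1}\ge\theta v_{k+1}$. This proves the claim.

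By the claim and \eqref{eq:cover}, $W(k)\ge\theta M_h(k)+\delta\theta M_h(r)$. Comparing with \eqref{eq:W} gives $\theta M_h(r)\le dX_h$.

\textbf{Step 2: passing any level.} Whenever a job of reach $r$ passes level $h$,
\begin{equation}
\label{eq:alt}
\pi_hM_h(r)<1/L\qquad\text{or}\qquad\theta M_h(r)\le dX_h .
\end{equation}
We show this by induction on $h$, noting that either alternative implies $\pi_hM_h(r)\le d$, by \eqref{eq:X}. If $h>0$, the job also passes level $h-1$, so $\pi_{h-1}M_{h-1}(r)\le d$. Hence, for $h=0$ and $h>0$ alike, if the first alternative fails then $(h,r)$ is critical, and Step 1 gives the second.

Every job has size at most $\theta v_1$ and hence reach $r\ge1$. Since $\pi_hM_h(r)\to\infty$ as $h\to\infty$, no job passes every level. So every job is accepted by some machine.

\textbf{Step 3: marginal energy.} Let $U_h$ be the total size of the jobs that pass level $h$. Let $D_h$ be the largest of $M_h(0),\dots,M_h(m)$ that is less than $1/(L\pi_h)$. If $U_h>0$, let $r$ be the largest reach of a job passing level $h$. Then $U_h\le W(r)$, and \eqref{eq:W} and \eqref{eq:alt} give
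\begin{equation}
\label{eq:U}
U_h\le(d+1)X_h+\theta D_h .
\end{equation}

We next check that $\sum_h\pi_hD_h\le1$. A positive $D_h$ is at least $v_m$, so only finitely many are positive. If there are any, let $h^*$ be the last such level. The fastest machine of $M_{h^*}$ has speed at most $D_{h^*}$. Hence $D_h\le M_{h^*}(m)\le m/(L\pi_{h^*})$ for $h\le h^*$, and
\[
\sum_h\pi_hD_h\le\frac1L\sum_{j\ge0}\min(1,m2^{-j})\le1 .
\]

A job whose cheapest accepting machine has $\pi_h<a_i\le\pi_{h+1}$ passes level $h$. Also $\pi_0W=W/\sum_iv_i\le\theta$. By \eqref{eq:X} and \eqref{eq:U}, the marginal energy of all jobs examined in the phase is at most
\[
\pi_0W+\sum_{h\ge0}\pi_{h+1}U_h\le\theta+K(2d+3)\theta\le3dK\theta .
\]
Thus neither reason for increasing $\theta$ can occur.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every fixed $\varepsilon>0$ there is a deterministic polynomial-time online algorithm that, for all sufficiently large $m$, is $(1+\varepsilon)\ell(m)$-competitive on every system of $m$ machines. Consequently the optimal worst-case competitive ratio on $m$ machines, deterministic or randomized, is $(1+o(1))\ell(m)$.
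\end{theorem}

\begin{proof}
The first estimate is at most $\OPT'$. By Lemma~\ref{lem:phase}, the last estimate satisfies $\theta\le(1+\delta)\OPT'\le(1+\delta)^2\OPT$. The estimates of all phases sum to at most $(d+1)\theta$, so the total marginal energy is $O_d(K)\theta$.

In a phase with estimate $\theta'$, machine $i$ has $O_d(1)$ size bins, each holding at most $(Y+d)\theta'v_i$. Over all phases they account for working time $O_d(1)\theta$. A reservation of weight $y$ holds at most $(y+\delta)\theta v_i\le(1+\delta)y\theta v_i$. Restoring the true job sizes cannot increase the energy, because $a_i\ge0$. Lemma~\ref{lem:reserve}(a) now gives
\[
E\le\big[(1+\delta)^3(1+12\delta)\log_KL+O_d(K)\big]\,\OPT .
\]
For large $m$, take $K=\lfloor\ell(m)/\ln\ln\ln m\rfloor$. Then $K=o(\ell(m))$ and $\log_KL=(1+o(1))\ell(m)$. A large enough constant $d$ gives the stated ratio. The levels used by reservations and the number of phases are polynomially bounded in the input length, and so is the running time. The last assertion follows with Theorem~\ref{thm:lower}.
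\end{proof}

\begin{remark}
\normalfont
In the other three classes of~\cite{AR}, the ratio is bounded. Let $\mathcal R$ be a non-empty set minimizing $\lambda=(\Gamma+\sum_{i\in\mathcal R}a_iv_i)/\sum_{i\in\mathcal R}v_i$, as in~\cite{AR}. At every instant, the power drawn is at least $\lambda$ times the rate of work, so $\OPT\ge\lambda W$. Divisible jobs attain this bound online when each is split over $\mathcal R$ in proportion to the speeds.

For non-divisible jobs and unit speeds, assign each job to a least loaded machine of $\mathcal R$. The choice of $\mathcal R$ implies $a_i\le\lambda$ for $i\in\mathcal R$. If $T_0$ is the least final load in $\mathcal R$, then
\[
E=\lambda|\mathcal R|T_0+\sum_{i\in\mathcal R}a_i(w_i-T_0)+\Gamma(T-T_0)\le\lambda W+\Gamma(T-T_0)\le2\,\OPT ,
\]
because $T-T_0$ is at most the largest job size.
\end{remark}

\subsection{Systems with Identical Jobs}

For identical jobs, a plain search over deadlines already attains the exponents in Theorem~\ref{thm:hard}(b).

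\begin{proposition}
\label{prop:alg}
For $n$ unit jobs, an optimal schedule can be found in $O(nm^2)$ arithmetic operations, and a $(1+\varepsilon)$-approximation in $O(m/\varepsilon)+|I|^{O(1)}$ operations.
\end{proposition}

\begin{proof}
Sort the machines by non-decreasing $a_i$. Given a deadline $T$, fill them in this order with up to $\lfloor v_iT\rfloor$ jobs each, and discard $T$ if the jobs do not fit. This takes $O(m)$ operations and minimizes the marginal energy subject to the deadline. Let $T^*$ be the makespan of an optimal schedule. For $T\ge T^*$, the result has energy at most $\OPT+\Gamma(T-T^*)$.

For the exact algorithm, try all deadlines $x/v_i$ with $x\in\{1,\dots,n\}$. One of them is $T^*$.

For the approximation, note that $1/v_{\max}\le T^*\le n/v_{\min}$. Trying the deadlines $2^j/v_{\max}$ until this range is covered gives a best energy $\Lambda\in[\OPT,2\,\OPT]$. Then try $j\varepsilon\Lambda/(2\Gamma)$ for $1\le j\le\lceil2/\varepsilon\rceil$. Since $T^*\le\Lambda/\Gamma$, one of these lies in $[T^*,\,T^*+\varepsilon\,\OPT/\Gamma]$.
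\end{proof}

\section{Energy Efficiency: The Second Measure}
\label{sec:pue}

Agrawal and Rao also consider the fraction of the total energy that is spent in the working state, which they relate to Power Usage Effectiveness. They point out that this fraction and the total energy cannot always be optimized together~\cite{AR}. One might hope that the fraction is the easier of the two to optimize.

\begin{corollary}
For unit jobs whose number is given in binary, every statement of Theorem~\ref{thm:hard} also holds, under the same hypotheses, for maximizing the ratio of working energy to total energy.
\end{corollary}

\begin{proof}
The systems in that theorem have $\mu_i=v_i$ for all $i$. Every schedule therefore has working energy $\sum_i\mu_iw_i/v_i=n$, and its ratio is $n/E$. The two measures have the same optimal schedules and the same approximation factors.
\end{proof}

The hardness thus arises even in systems where the two measures agree and every job takes the same working energy on every machine. In those systems it is due entirely to idle power.

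\end{document}
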